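\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=2.8cm]{geometry}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sect}[1]{\vskip 0.8cm\noindent{\bf\large #1}\par\nobreak\vskip 0.2cm}
\newcommand{\head}[1]{\vskip 0.2cm\noindent{\bf #1}}
\newcommand{\done}{\hfill$\Box$}
\begin{document}

\centerline{\bf\Large A sharp bound for the number of distinct eigenvalues of the}
\centerline{\bf\Large Hermitian and skew-Hermitian parts of a matrix up to similarity}
\begin{center}
Claude\\
Autonomous unpublished manuscript
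\end{center}

\sect{Abstract}

An inequality of X. Xu [2, Corollary 4.4] restricts the Jordan structure of a matrix when one of its Hermitian and skew-Hermitian parts has few distinct eigenvalues and the other has low rank. We study what remains when both parts are only assumed to have few distinct eigenvalues. We prove that every square complex matrix is similar to a matrix whose Hermitian and skew-Hermitian parts have at most six distinct eigenvalues each. In every sufficiently large order, six cannot be replaced by five. For nonderogatory matrices of order at least ten, the optimal number is three.

\vskip 0.2cm

\noindent{\bf Keywords:} Distinct eigenvalues; Hermitian and skew-Hermitian parts; Jordan canonical form; Hyperbolic polynomial

\sect{1.\ Introduction}

For a diagonalizable matrix, the number of distinct eigenvalues bounds the number of steps that an optimal Krylov method takes in exact arithmetic. This has motivated estimates of that number for a matrix given as a sum. Let $\Lambda(M)$ be the set of distinct eigenvalues of $M\in\C^{n\times n}$. Let $d(M)$ be its defectivity, that is, $n$ minus the number of its Jordan blocks. Sharpening a theorem of Farrell [1], Xu [2, Theorem 3.1] proved that
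\begin{align*}
|\Lambda(A+B)|+d(A+B)\leq(\rank(B)+1)|\Lambda(A)|+d(A),\tag{1.1}
\end{align*}
and further refinements were given by Wang and Wu [3]. Xu also applied (1.1) to the Hermitian part $\cH(A)=\frac12(A+A^*)$ and the skew-Hermitian part $\cS(A)=\frac12(A-A^*)$. The outcome [2, Corollary 4.4 and Remark 4.6] is
\begin{align*}
|\Lambda(A)|+d(A)\leq\big(\rank(\cS(A)-\alpha I)+1\big)\,|\Lambda(\cH(A))|\qquad(\alpha\in\C),\tag{1.2}
\end{align*}
together with the inequality in which the two parts change roles.

The rank in (1.2) is small only if a single eigenvalue of $\cS(A)$ has multiplicity close to $n$. This leaves open a more basic question: \emph{which Jordan canonical forms can a matrix have if both of its parts have few distinct eigenvalues?} Equivalently, for a given linear operator, how small can $|\Lambda(\cH(A))|$ and $|\Lambda(\cS(A))|$ be made at the same time by the choice of the inner product?

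If both numbers are at most two, the two subspaces theorem [4] shows that $A$ is unitarily similar to a direct sum of matrices of order at most two. In particular, it has no larger Jordan block. Even small blocks can require more eigenvalues. For example, every matrix similar to
\[
\begin{pmatrix}0&1&0\\0&0&0\\0&0&0\end{pmatrix}
\]
is unitarily similar to a positive multiple of it, so each of its parts has three distinct eigenvalues.

In the other direction, the triangular model of Liv\v{s}ic [5] shows that every nonderogatory matrix is similar to one whose skew-Hermitian part is a scalar matrix plus a matrix of rank one. That part has at most two distinct eigenvalues, but (1.2) then forces the Hermitian part to have at least $n/2$. The Jordan canonical form does not help either: for a Jordan block of order $n$, both parts have $n$ distinct eigenvalues.

In this paper, we show that there is nevertheless an absolute bound, and we determine it. Every $A\in\C^{n\times n}$ is similar to a matrix $M$ such that
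\begin{align*}
|\Lambda(\cH(M))|\leq6\qquad\text{and}\qquad|\Lambda(\cS(M))|\leq6\tag{1.3}
\end{align*}
(Theorem 3.1). On the other hand, for every sufficiently large $n$ there is an $A\in\C^{n\times n}$ such that
\begin{align*}
|\Lambda(\cH(M))|+|\Lambda(\cS(M))|\geq11\tag{1.4}
\end{align*}
for all $M$ similar to $A$ (Theorem 3.5). Thus a limit of five distinct eigenvalues for each part still restricts the Jordan canonical form, whereas a limit of six restricts neither the eigenvalues nor the block sizes. For nonderogatory matrices of order $n\geq10$, the optimal number is three (Theorem 3.6).

The proof of (1.3) scales $A$ toward a nilpotent matrix at which a transversality condition holds. This idea comes from the nilpotent-Jacobian and nilpotent-centralizer methods for spectrally arbitrary patterns [6,\,7]. The main difficulty here is that the nilpotent matrix must have small Jordan blocks and few eigenvalues in both parts, whatever its order. We assemble it from matrices of order at most six, supplied by the Helton--Vinnikov theorem [8,\,9]. We then couple these by the dressing transformations known from integrable systems; see, for example, [10].

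\sect{2.\ Preliminaries}

It is convenient to work with the Hermitian matrix $\cK(M):=-i\cS(M)$. Whenever we write $M=H+iK$, we mean that $H=\cH(M)$ and $K=\cK(M)$. The Jordan block of order $m$ with eigenvalue $\lambda$ is $J_m(\lambda)$. The \emph{index} of an eigenvalue is the order of its largest Jordan block. A matrix is \emph{nonderogatory} if each eigenvalue has only one Jordan block.

\head{Definition 2.1.} A \emph{$(p,q)$-form} of $A\in\C^{n\times n}$ is a matrix $M$ similar to $A$ with $|\Lambda(\cH(M))|\leq p$ and $|\Lambda(\cS(M))|\leq q$.

\vskip 0.2cm

Multiplying $A$ by a nonzero real number does not affect the existence of a $(p,q)$-form. Multiplying it by $i$ interchanges $p$ and $q$.

\head{Definition 2.2.} The \emph{Kippenhahn polynomial} [11] of $M=H+iK$ is the form
\[
F_M(x,y,z):=\det(zI-xH-yK).
\]

At a smooth point of the projective curve $F_M=0$, the adjugate of $zI-xH-yK$ is nonzero, since otherwise the gradient of $F_M$ would vanish. Hence $z$ is an eigenvalue of $xH+yK$ of geometric multiplicity one. Moreover, a suitable column of the adjugate is a nonzero eigenvector that varies continuously along the curve near that point.

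\head{Definition 2.3.} A matrix $N=H+iK$ is \emph{transversal} if the only Hermitian matrices $Y,Z$ such that $Y+sZ$ commutes with $H+sK$ for all $s\in\C$ are
\begin{align*}
Y=\alpha I+\gamma H,\qquad Z=\beta I+\gamma K\qquad(\alpha,\beta,\gamma\in\R).\tag{2.1}
\end{align*}

We shall use the following three known results.

\begin{itemize}
\item[(K1)] (Helton and Vinnikov [8]; see [9] for this formulation.) Let $F(x,y,z)$ be a real form of degree $m$ in which $z^m$ has coefficient one. If $F(x,y,\cdot)$ has only real roots for all real $x,y$, then $F=\det(zI-xH-yK)$ for some real symmetric $H,K$ of order $m$.

\item[(K2)] (Gerstenhaber and Hesselink; see [12, Theorem 6.2.5].) Let $N,N'\in\C^{n\times n}$ be nilpotent, with Jordan blocks of orders $n_1\geq n_2\geq\cdots$ and $n'_1\geq n'_2\geq\cdots$, both lists being extended by zeros. If $n_1+\cdots+n_j\leq n'_1+\cdots+n'_j$ for all $j$, then $N$ is a limit of matrices similar to $N'$.

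\item[(K3)] On a projective plane curve, every global section of $\mathcal{O}(k)$ is the restriction of a form of degree $k$. This follows from the vanishing of $H^1(\mathbb{P}^2,\mathcal{O}(j))$ for all $j$ [13, Theorem III.5.1].
\end{itemize}

Both of our lower bounds rely on the next observation.

\head{Lemma 2.4.} \emph{Let $\Phi:\R^m\to\R^m$ be a polynomial map with rational coefficients. If the coordinates of $v\in\R^m$ are algebraically independent over $\mathbb{Q}$, then $\Phi^{-1}(v)$ is finite.}

\head{Proof.} For each $j$, the $m+1$ polynomials $\Phi_1(\xi),\ldots,\Phi_m(\xi),\xi_j$ in $m$ variables are algebraically dependent. Thus $R_j(\Phi(\xi),\xi_j)\equiv0$ for some nonzero polynomial $R_j$ over $\mathbb{Q}$. By the assumption on $v$, the polynomial $R_j(v,\cdot)$ is nonzero. The $j$th coordinate of every point of $\Phi^{-1}(v)$ is one of its roots.\done

\sect{3.\ Main results}

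Our principal result is the following.

\head{Theorem 3.1.} \emph{Every $A\in\C^{n\times n}$ has a $(6,6)$-form.}

\vskip 0.2cm

The proof needs three lemmas. Put $\rho=x^2+y^2$, $E_1=z^2-\rho$, $E_2=z^2-4\rho$, and
\begin{align*}
G_*=E_1^2E_2+xy\rho E_1+x^2y^2\rho,\qquad G_c=E_1E_2+c\,xy\rho\quad\big(0<c\leq\tfrac12\big).\tag{3.1}
\end{align*}

\head{Lemma 3.2.} \emph{Let $F$ be one of the forms $G_*$, $G_c$, $E_2$, $z$, and let $m$ be its degree.}
\begin{itemize}
\item[(a)] \emph{The curve $F=0$ is irreducible. It is smooth, except that $G_*=0$ has ordinary nodes at the four points $(1:0:\pm1)$ and $(0:1:\pm1)$.}
\item[(b)] \emph{$F$ is the Kippenhahn polynomial of a matrix similar to $J_m(0)$.}
\item[(c)] \emph{Let $\varphi$ be a rational function on the curve $F(1,s,z)=0$ such that $|\varphi|/(1+|s|)$ is bounded outside a finite set. Then $\varphi=\alpha+\beta s+\gamma z$ for some $\alpha,\beta,\gamma\in\C$.}
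\end{itemize}

\head{Proof.} (a) Only $G_*$ and $G_c$ require an argument. Their points with $\rho=0$ are $(1:\pm i:0)$. There the gradient of $F$ is a nonzero multiple of the gradient of $\rho$, so these points are smooth.

Where $\rho\neq0$, we use the complex local coordinates $(\theta,\zeta)$ given by $(x:y:z)=(\cos\theta:\sin\theta:\zeta)$. With $u=z^2/\rho=\zeta^2$ and $\sigma=xy/\rho=\frac12\sin2\theta$, the equation of the curve is $P(u,\sigma)=0$, where $P$ is
\begin{align*}
P_*=(u-1)^2(u-4)+\sigma(u-1)+\sigma^2\qquad\text{or}\qquad P_c=(u-1)(u-4)+c\sigma.\tag{3.2}
\end{align*}
For $\sigma\in[-\frac12,\frac12]$ we have
\[
P_c(0,\sigma)>0>P_c(3,\sigma),\qquad P_*(0,\sigma)<0,\qquad P_*(1,\sigma)=\sigma^2,\qquad P_*(3,\sigma)<0.
\]
For such $\sigma$, all roots of $P(\cdot,\sigma)$ are therefore positive. They are simple, apart from the double root $u=1$ of $P_*(\cdot,0)$.

A singular point satisfies $P=0$, $\zeta\,\partial_uP=0$, and $\cos2\theta\,\partial_\sigma P=0$. If $\cos2\theta=0$, then $\sigma=\pm\frac12$, and we have just seen that $\zeta\,\partial_uP\neq0$. Hence $\partial_\sigma P=0$, which is impossible for $P_c$. For $P_*$ it gives $\sigma=(1-u)/2$, and then $P_*=(u-1)^2(u-\frac{17}{4})$. At $u=\frac{17}{4}$ we have $\zeta\neq0$ and $\partial_uP_*=(\frac{13}{4})^2$. This leaves $(u,\sigma)=(1,0)$, that is, the four listed points. Near them $(u,\sigma)$ are local coordinates, and the quadratic part $-3(u-1)^2+\sigma(u-1)+\sigma^2$ is nondegenerate. So they are ordinary nodes.

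By B\'ezout's theorem, a reducible plane curve has a singular point, and a reducible sextic whose singular points are nodes has at least five of them. This proves irreducibility.

(b) The positivity of the roots of $P(\cdot,\sigma)$ shows that (K1) applies to $G_*$ and $G_c$. It clearly applies to $E_2$ and $z$. Thus $F=F_N$ for some $N$, whose characteristic polynomial is $F(1,i,z)=z^m$. Since $(1:i:0)$ is a smooth point, $N$ has a single Jordan block.

(c) The curve does not contain $(0:0:1)$. The bound on $\varphi$ therefore says that $\psi=x\varphi$ is a holomorphic section of $\mathcal{O}(1)$ on the normalization of the curve. If the curve is smooth, (K3) finishes the proof.

For $F=G_*$, the sections $E_1\psi$ and $xy\psi$ vanish at both preimages of each node, so they descend to the curve itself. By (K3), they are given by cubic forms $f$ and $g$. The quintic $xyf-E_1g$ vanishes on an irreducible sextic and hence is zero. Consequently $E_1$ divides $f$, and $\psi$ is the linear form $f/E_1$.\done

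\head{Lemma 3.3.} \emph{For every $n\geq6$, there is a transversal nilpotent matrix $N=H+iK$ of order $n$ with the following properties. One Jordan block of $N$ has order six, the others have order at most four, and}
\[
\{\pm1,\pm2\}\subseteq\Lambda(H)=\Lambda(K)\subseteq\{0,\pm1,\pm2\}.
\]

\head{Proof.} Write $n=6+4a+r$ with $0\leq r\leq3$. Let $F_0=G_*$. Let $F_1,\ldots,F_\ell$ consist of $a$ forms $G_c$ with distinct values of $c$, together with $E_2$ if $r\geq2$, and $z$ if $r$ is odd. Choose $N_j$ for $F_j$ as in Lemma 3.2(b), and set
\[
L(s)=\bigoplus_{j=0}^{\ell}\big(\cH(N_j)+s\cK(N_j)\big).
\]
Evaluating the $F_j$ at $(1,0,z)$ and $(0,1,z)$ shows that $L(i)$ has all the required properties, except possibly transversality. We shall couple each summand to the first one. Let $\Gamma_j$ be the affine curve $F_j(1,s,z)=0$.

\emph{Step 1: common points.} For $0\leq c\leq\frac12$, substitution in (3.2) shows that
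\[
u=4+c-c^2,\qquad\sigma=(c-1)(3+c-c^2)
\]
is a common zero of $P_*$ and $P_c$. For $c=0$ we get $u=4$, which is the equation of $E_2$. On this interval, $\sigma$ is strictly increasing in $c$ and less than $-1$. In addition, $P_*$ vanishes at $u=0$, $\sigma=(1+\sqrt{17})/2$. We thus obtain, for each $j\geq1$, a pair $(u_j,\sigma_j)$ satisfying the equations of both $\Gamma_0$ and $\Gamma_j$. The $\sigma_j$ are distinct real numbers of modulus greater than one.

Choose $s_j$ and $z_j$ with $s_j=\sigma_j(1+s_j^2)$ and $z_j^2=u_j(1+s_j^2)$. Then $s_j\notin\R\cup\{\pm i\}$, and the sets $\{s_j,\bar s_j\}$ are pairwise disjoint. The points $(s_j,\pm z_j)$ are smooth points of both $\Gamma_0$ and $\Gamma_j$. We have $z_j\neq0$ unless $F_j=z$. In that case there is only one point, and the signs below are to be ignored.

Let $v_j^{\pm}$ and $w_j^{\pm}$ be eigenvectors of $L(s_j)$ for the eigenvalues $\pm z_j$, lying in the summands with indices $0$ and $j$, respectively. For fixed $j$ these vectors are linearly independent. The subspace $W_j$ spanned by $v_j^{\pm}-w_j^{\pm}$ is invariant under $L(s_j)$.

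\emph{Step 2: coupling.} Let $H',K'$ be Hermitian, let $s_0\notin\R$, and let $W$ be an invariant subspace of $H'+s_0K'$. With respect to $W\oplus W^{\perp}$,
\[
H'+sK'=\begin{pmatrix}L_{11}(s)&(s-\bar s_0)B^*\\(s-s_0)B&L_{22}(s)\end{pmatrix}
\]
for some constant matrix $B$. If $g(s)=\diag\big(\frac{s-s_0}{s-\bar s_0}I,\,I\big)$, then
\begin{align*}
g(s)(H'+sK')g(s)^{-1}=\begin{pmatrix}L_{11}(s)&(s-s_0)B^*\\(s-\bar s_0)B&L_{22}(s)\end{pmatrix}=H''+sK',\tag{3.3}
\end{align*}
where $H''$ is again Hermitian. The function $g$ is holomorphic and invertible off $\{s_0,\bar s_0\}$. It is also holomorphic at $s_0$, with $\ker g(s_0)=W$.

Starting from $L$, we apply (3.3) successively at $s_1,\ldots,s_\ell$. At the $j$th step, we take for $W$ the image of $W_j$ under the product of the earlier factors $g$, evaluated at $s_j$. If $T(s)$ is the product of all the factors, the result is a pencil
\[
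H+sK=T(s)L(s)T(s)^{-1}
\]
with $H,K$ Hermitian. The function $T$ is holomorphic at each $s_j$, and $\ker T(s_j)=W_j$. In particular,
\begin{align*}
T(s_j)v_j^{\pm}=T(s_j)w_j^{\pm}\neq0.\tag{3.4}
\end{align*}
The coefficient of $s$ has not changed, and $T(0)$ and $T(i)$ are invertible. Hence $H$ and $K$ have the stated spectra, and $N=H+iK$ has the stated Jordan blocks.

\emph{Step 3: transversality.} Let $Y,Z$ be Hermitian matrices such that $Y+sZ$ commutes with $H+sK$ for all $s$. The polynomial $F_N=F_0\cdots F_\ell$ has no repeated factor, so $H+sK$ has simple eigenvalues for all but finitely many $s$. For such $s$ and $(s,z)\in\Gamma_j$, the matrix $Y+sZ$ acts on the eigenvector belonging to $z$ as a scalar $\varphi_j(s,z)$. This is a rational function on $\Gamma_j$, and $|\varphi_j|\leq\|Y\|+|s|\,\|Z\|$. By Lemma 3.2(c),
\[
\varphi_j=\alpha_j+\beta_js+\gamma_jz.
\]
For real $s$, both $z$ and $\varphi_j$ are real, so we may replace the coefficients by their real parts. If $F_j=z$, we are free to take $\gamma_j=\gamma_0$.

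As noted after Definition 2.2, $v_j^{\pm}$ extends to a continuous eigenvector $v(s,z)$ of $L(s)$ along $\Gamma_0$ near $(s_j,\pm z_j)$. The identity
\[
(Y+sZ)T(s)v(s,z)=\varphi_0(s,z)T(s)v(s,z)
\]
holds near that point and, by continuity, at the point itself. The same applies to $w_j^{\pm}$, $\Gamma_j$, and $\varphi_j$. By (3.4), we get $\varphi_0(s_j,\pm z_j)=\varphi_j(s_j,\pm z_j)$.

If $z_j\neq0$, subtracting these two equations gives $\gamma_j=\gamma_0$. In all cases it follows that $\alpha_j+\beta_js_j=\alpha_0+\beta_0s_j$. Since $s_j\notin\R$, we obtain $\alpha_j=\alpha_0$ and $\beta_j=\beta_0$. Therefore $Y+sZ=(\alpha_0+\beta_0s)I+\gamma_0(H+sK)$ for all but finitely many $s$, which gives (2.1).\done

\head{Lemma 3.4.} \emph{Let $N$ be as in Lemma 3.3. There is a $\delta>0$ with the following property. Suppose that $\|M-N\|<\delta$, and that $h_j,k_j\in(j-\delta,j+\delta)$ are given for $j=-1,0,1$. Then there are $h_{\pm2},k_{\pm2}\in\R$ such that $M$ is similar to a matrix $M'$ with}
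\[
\Lambda(\cH(M'))\subseteq\{h_{-2},\ldots,h_2\},\qquad\Lambda(\cK(M'))\subseteq\{k_{-2},\ldots,k_2\}.
\]

\head{Proof.} For $-2\leq j\leq2$, let $\Pi_j$ and $\Pi'_j$ be the orthogonal projections onto $\ker(H-jI)$ and $\ker(K-jI)$. For invertible $T$, unitary $U,V$, and $h,k\in\R^5$, define
\[
\Psi(T,U,V,h,k)=T\Big(\sum_jh_jU\Pi_jU^*+i\sum_jk_jV\Pi'_jV^*\Big)T^{-1}.
\]
At $T=U=V=I$ and $h_j=k_j=j$, we have $\Psi=N$. By the implicit function theorem, it suffices to show that the derivative of $\Psi$ at this point with respect to $T,U,V,h_{\pm2},k_{\pm2}$ maps onto $\C^{n\times n}$.

Suppose that the real functional $\re\tr(X\,\cdot\,)$, where $X=Y+iZ$, vanishes on the range of this derivative. For Hermitian $H',K'$ we have
\[
\re\tr\big(X(H'+iK')\big)=\tr(YH')-\tr(ZK').
\]
Varying $T$, $U$, and $V$ therefore gives $[X,N]=0$, $[Y,H]=0$, and $[Z,K]=0$. These imply $[Y,K]+[Z,H]=0$, so $Y+sZ$ commutes with $H+sK$ for all $s$. Thus (2.1) holds. Varying $h_{\pm2}$ gives $\tr(Y\Pi_{\pm2})=0$, that is, $\alpha\pm2\gamma=0$. Varying $k_2$ gives $\beta+2\gamma=0$. Hence $X=0$.\done

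\head{Proof of Theorem 3.1.} We first assume that the minimal polynomial of $A$ has degree at least six. By the rational canonical form, $A$ is similar to $A'\oplus A''$. Here $A'$ is the direct sum of the companion matrices of the invariant factors of degree at least four, and $A''$, which may be absent, collects those of degrees one, two, and three.

Since the invariant factors divide one another, there are $\lambda_1,\lambda_2,\lambda_3\in\C$ such that each factor occurring in $A''$ is one of $f_m=(z-\lambda_1)\cdots(z-\lambda_m)$, $m\leq3$. We define $\mu,\mu',\nu,\nu'$ as follows.
\begin{itemize}
\item If $\lambda_1\neq\lambda_2$, put $\mu=\lambda_1$ and $\mu'=\lambda_2$. At least one of these is a simple root of $f_3$. Choose such a one, and let $\nu,\nu'$ be the other two roots of $f_3$.
\item If $\lambda_1=\lambda_2$, put $\mu=\nu=\nu'=\lambda_1$ and $\mu'=\lambda_3$.
\end{itemize}
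For every $\varepsilon>0$, the matrix $\varepsilon A''$ is then similar to a direct sum of copies of
\begin{align*}
(\varepsilon\mu),\qquad(\varepsilon\mu'),\qquad B_\varepsilon=\begin{pmatrix}\varepsilon\nu&2\\0&\varepsilon\nu'\end{pmatrix},\qquad\varepsilon\mu I+\sqrt2\,J_3(0),\tag{3.5}
\end{align*}
where the last matrix is needed only if $\lambda_1=\lambda_2=\lambda_3$.

Let $h_0+ik_0=\varepsilon\mu$ with $h_0,k_0$ real. Let $h_{-1}<h_1$ and $k_{-1}<k_1$ be the eigenvalues of $\cH(B_\varepsilon)$ and $\cK(B_\varepsilon)$. Then $h_j,k_j\to j$ as $\varepsilon\to0$. Each matrix $B$ that is needed in (3.5) satisfies
\begin{align*}
\Lambda(\cH(B))\subseteq\{h_{-1},h_0,h_1,\varepsilon\re\mu'\},\qquad\Lambda(\cK(B))\subseteq\{k_{-1},k_0,k_1,\varepsilon\im\mu'\}.\tag{3.6}
\end{align*}
For the last one, this holds because $h_{\pm1}=h_0\pm1$ and $k_{\pm1}=k_0\pm1$ when $\mu=\nu=\nu'$.

Next, let $n_1\geq\cdots\geq n_\ell$ be the orders of the companion blocks of $A'$, and let $J=\bigoplus_jJ_{n_j}(0)$. An upper bidiagonal matrix with ones on the superdiagonal is nonderogatory. Hence there is a diagonal matrix $D$ such that $\varepsilon A'$ is similar to $J+\varepsilon D$ for all $\varepsilon>0$.

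Take $N$ and $\delta$ from Lemmas 3.3 and 3.4 for the order of $A'$. We have $n_1+\cdots+n_j\geq4j+2$ for $j\leq\ell$, whereas any $j$ blocks of $N$ have total order at most $4j+2$. By (K2), there is a $T$ with $\|TJT^{-1}-N\|<\delta$. For small $\varepsilon$, Lemma 3.4 applies to $M=T(J+\varepsilon D)T^{-1}$ and the numbers $h_j,k_j$ above. By (3.6), the direct sum of the resulting $M'$ and the blocks (3.5) is a $(6,6)$-form of $\varepsilon A$. Division by $\varepsilon$ gives a $(6,6)$-form of $A$.

It remains to treat the case in which the minimal polynomial has degree at most five. Let $W_1=(0)$. Let $W_2,\ldots,W_5$ be the matrices whose only nonzero entries are the superdiagonals
\[
(2),\qquad(\sqrt2,\sqrt2),\qquad(2\sqrt2,2,2\sqrt2),\qquad(2,\sqrt6,\sqrt6,2).
\]
For $m=1,\ldots,5$, both $\cH(W_m)$ and $\cK(W_m)$ have the respective spectra
\[
\{0\},\qquad\{\pm1\},\qquad\{0,\pm1\},\qquad\{\pm1,\pm2\},\qquad\{0,\pm1,\pm2\}.
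\]
Choose $t_\lambda>0$ for each $\lambda\in\Lambda(A)$, and replace each Jordan block $J_m(\lambda)$ by the similar matrix $\lambda I+t_\lambda W_m$. An eigenvalue of index $e$ then contributes at most $e$ distinct eigenvalues to each part if $e$ is odd, and at most $e+1$ if $e$ is even. The indices sum to at most five, so this count is at most six unless they are $2,2,1$.

In that case the count is seven. Let $\lambda,\mu,\nu$ be the eigenvalues with indices $2,2,1$, and take $t_\lambda=|\re(\lambda-\nu)|$ and $t_\mu=|\im(\mu-\nu)|$, replacing a zero value by $1$. Then $\re\nu\in\{\re\lambda,\re\lambda\pm t_\lambda\}$ and $\im\nu\in\{\im\mu,\im\mu\pm t_\mu\}$. Both counts drop to at most six.\done

\vskip 0.2cm

The next theorem shows that six is optimal.

\head{Theorem 3.5.} \emph{For every sufficiently large $n$, there is an $A\in\C^{n\times n}$ that has no $(p,q)$-form with $p+q\leq10$.}

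\head{Proof.} Let $0,\lambda,\omega_1,\omega_2$ be distinct complex numbers, to be specified at the end. Let
\[
A=0_{n_0}\oplus\underbrace{J_2(0)\oplus\cdots\oplus J_2(0)}_{10^6\text{ blocks}}\oplus\,\lambda I_{170}\oplus\diag(\omega_1,\omega_2),\qquad n_0>172.
\]
Suppose that $M=H+iK$ is similar to $A$, and that $p=|\Lambda(H)|$ and $q=|\Lambda(K)|$ satisfy $p+q\leq10$.

\emph{Step 1: the spectra of $H$ and $K$ depend on five parameters.} Since $2\rank(M)<n$, both $H$ and $K$ are singular. Write $M=M_0+R$, where $M_0^2=0$, $\rank(M_0)=10^6$, and $\rank(R)=172$. By the singular value decomposition, $M_0=H_0+iK_0$ is unitarily similar to the direct sum of a zero matrix and $10^6$ blocks $2t_jJ_2(0)$ with $t_j>0$. The nonzero eigenvalues of both $H_0$ and $K_0$ are the numbers $\pm t_j$.

The matrices $H-H_0$ and $K-K_0$ have rank at most $344$. From (1.1) we get $|\Lambda(H_0)|\leq345p\leq3105$, so the $t_j$ take at most $1552$ distinct values. Some value $t>0$ therefore occurs more than $344$ times. An update of rank at most $344$ lowers a geometric multiplicity by at most $344$, and hence
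\[
\{0,t,-t\}\subseteq\Lambda(H)\cap\Lambda(K).
\]
Together, $H$ and $K$ have at most four further eigenvalues. There is thus a $\xi\in\R^5$ such that all eigenvalues of $H$ and $K$ lie in $\{0,\pm\xi_1,\xi_2,\ldots,\xi_5\}$.

\emph{Step 2: the irreducible factors of $F_M$ have degree at most $84$.} Let $G$ be an irreducible factor over $\C$, monic in $z$ and of degree $m\geq2$. Let $z_1,\ldots,z_m$ be the roots of $G(x,y,\cdot)$. The discriminant $\prod_{j\neq k}(z_j-z_k)$ is a nonzero form of degree $m(m-1)$ in $x,y$. We estimate its order of vanishing at four points.

Let $\mu_1,\ldots,\mu_p\geq0$ be the multiplicities of the eigenvalues of $H$ as roots of $G(1,0,\cdot)$. The eigenvalues of $H+sK$ are within $O(|s|)$ of $\Lambda(H)$. The order at $(1:0)$ is therefore at least
\[
\sum_j\mu_j(\mu_j-1)\geq m^2/p-m.
\]
Likewise, the order at $(0:1)$ is at least $m^2/q-m$.

Let $a$ and $b$ be the multiplicities of $0$ and $\lambda$ as roots of $G(1,i,\cdot)$, so that $m-2\leq a+b\leq m$. The resolvent of $M$ has a double pole at $0$ and a simple pole at $\lambda$. Hence the eigenvalues of $M+sK$ near these points are $O(|s|^{1/2})$ and $\lambda+O(|s|)$, respectively. The order at $(1:i)$ is at least
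\[
\tfrac12a(a-1)+b(b-1)\geq\tfrac13(a+b)^2-m\geq\tfrac13(m-2)^2-m.
\]
The same argument for $M^*$ gives the same bound at $(1:-i)$. Since $1/p+1/q\geq2/5$, adding the four orders yields
\[
m(m-1)\geq\tfrac25m^2+\tfrac23(m-2)^2-4m.
\]
This is equivalent to $m^2\leq85m-40$, so $m\leq84$.

\emph{Step 3: five equations for $\xi$.} Factor $F_M$ into irreducible forms $G$, monic in $z$. At most two of the polynomials $G(1,i,\cdot)$ vanish at $\omega_1$ or $\omega_2$, and they account for at most $168$ of the $170$ roots $\lambda$. Hence some factor satisfies $G(1,i,z)=z^a(z-\lambda)^b$ with $b\geq1$. Write this factor as
\[
G=z^m-(\alpha x+\beta y)z^{m-1}+\cdots.
\]
Then $\alpha$ is a sum of $m$ eigenvalues of $H$, $\beta$ is a sum of $m$ eigenvalues of $K$, and $\alpha+i\beta=b\lambda$. It follows that
\begin{align*}
v&:=\big(\re\lambda,\ \im\lambda,\ \re\tr A,\ \im\tr A,\ \re\tr A^2\big)\\
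&\phantom{:}=\big(\alpha/b,\ \beta/b,\ \tr H,\ \tr K,\ \tr H^2-\tr K^2\big)=\Phi(\xi).\tag{3.7}
\end{align*}
Here $\Phi:\R^5\to\R^5$ is a polynomial map with rational coefficients, taken from a finite list that depends only on $n$.

We now fix $v\in\R^5$ with algebraically independent coordinates. By Lemma 2.4, only finitely many $\xi$ satisfy any of the equations (3.7). Thus $\|M\|\leq\|H\|+\|K\|\leq C$, where $C$ depends only on $v$ and $n$.

The vector $v$ determines $\lambda\neq0$, $\omega_1+\omega_2$, and $\re(\omega_1^2+\omega_2^2)$, but it leaves $\im(\omega_1^2+\omega_2^2)$ free. If the last number is large enough, then $\omega_1\neq\omega_2$, and both have modulus greater than $C+|\lambda|$. As they are eigenvalues of $M$, this contradicts $\|M\|\leq C$.\done

\vskip 0.2cm

The matrix just constructed is highly derogatory. For nonderogatory matrices, the bound can be halved.

\head{Theorem 3.6.} \emph{Every nonderogatory matrix of order $n\geq10$ has a $(3,3)$-form. For every $n\geq4$, some nonderogatory matrix of order $n$ has no $(2,3)$-form.}

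\head{Proof.} Let $n\geq10$, and write $n=2a+b$ with $b\in\{2,3\}$. Let $\chi_0$ be the characteristic polynomial of the given matrix. It suffices to find a nonderogatory $H+iK$ with characteristic polynomial $\chi_0$ and $|\Lambda(H)|,|\Lambda(K)|\leq3$. We start from the matrices
\begin{align*}
M=\begin{pmatrix}wI_a&I_a&0\\Q&wI_a&U\\V&0&(w+\delta)I_b\end{pmatrix},\qquad Q=\tau I+iD=\diag(\tau_1,\ldots,\tau_a),\tag{3.8}
\end{align*}
where $w,\delta,\tau\in\C$, and $D$ is a real diagonal matrix with distinct diagonal entries and trace zero.

\emph{Step 1: the characteristic polynomial of \textup{(3.8)}.} Put $y=z-w$, $\eta=y-\delta$, and
\[
\Delta(\xi)=\det(\xi I-Q),\qquad R(\xi)=V(\xi I-Q)^{-1}U.
\]
Block elimination gives $\det(zI-M)=\Delta(y^2)\det(\eta I-R(y^2))$.

Let $r_1,r_2$ be polynomials with $\deg r_j\leq a-j$, and let $r_3$ be a constant. Let $R_{22}$ be the principal part of $-r_1/\Delta$ at $\tau_2$, and let $R_{11}=-r_1/\Delta-R_{22}$. Consider the leading $b\times b$ submatrix of
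\[
\begin{pmatrix}
R_{11}&(\xi-\tau_1)^{-1}&0\\
(\xi-\tau_1)(R_{11}R_{22}-r_2/\Delta)&R_{22}&(\xi-\tau_2)^{-1}\\
-(\xi-\tau_1)(\xi-\tau_2)r_3/\Delta&0&0
\end{pmatrix}.
\]
It vanishes at infinity, and its poles are simple and lie among the $\tau_j$. The residue at $\tau_1$ is supported in the first row, that at $\tau_2$ in the second row, and all others in the first column. Each residue thus has rank at most one, and the submatrix equals $R(\xi)$ for some $U,V$ depending holomorphically on $\tau,r_1,\ldots,r_b$. Expanding the determinant, we find that $M$ then has the characteristic polynomial
\begin{align*}
\chi=\eta^b\Delta(y^2)+\sum_{j=1}^b\eta^{b-j}r_j(y^2).\tag{3.9}
\end{align*}

The sum in (3.9) is an arbitrary linear combination of $\eta^{b-1}y^{2a-2}$ and of one monic polynomial of each degree $0,1,\ldots,n-5$. Hence a monic $\chi$ of degree $n$ has the form (3.9) if and only if, for some constant $c$,
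\[
\log\frac{\chi}{\eta^b\Delta(y^2)}=c\,(y^{-3}+\delta y^{-4})+O(y^{-5})\qquad(y\to\infty).
\]
In that case the $r_j$ depend holomorphically on $\chi,w,\delta,\tau$. Let $p_j=\sum(\lambda-w)^j$, where $\lambda$ runs over the roots of $\chi$ with multiplicity. Comparing coefficients turns the last condition into
\begin{align*}
\delta=\frac{p_1}{b},\qquad\tau=\frac{p_2-b\delta^2}{2a},\qquad2a\tau^2-p_4+\frac43\delta p_3-\frac13b\delta^4=2\tr D^2.\tag{3.10}
\end{align*}

Substitute the first two equations into the third. Its left side becomes a polynomial in $w$ of degree at most four. With $\kappa=n/b>3$, we have $p_j=n(-w)^j+\cdots$, $\delta=-\kappa w+\cdots$, and $\tau=-\kappa w^2+\cdots$. The coefficient of $w^4$ is therefore
\[
2a\kappa^2-n\big(1-\tfrac43\kappa+\tfrac13\kappa^3\big)=-\tfrac23a\kappa(\kappa-3)(\kappa+1)\neq0.
\]
Fix $D$ so that $2\tr D^2$ is not a critical value of this quartic for $\chi=\chi_0$. Then (3.10) has a holomorphic solution for $\chi$ near $\chi_0$. We obtain a holomorphic family $M(\chi)$ of matrices (3.8) with $\det(zI-M(\chi))=\chi(z)$.

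Each $M(\chi)$ is nonderogatory. Otherwise the adjugate of $\lambda I-M(\chi)$ would vanish for some $\lambda$, and so would the derivative of the map $\chi\mapsto\det(\lambda I-M(\chi))=\chi(\lambda)$, which is impossible.

\emph{Step 2: approximation of \textup{(3.8)}.} For $\varepsilon>0$, put $S=D+(\im\tau)I$ and $E=\diag(wI,wI,(w+\delta)I)$, and define the Hermitian matrices
\[
X=\begin{pmatrix}0&I&0\\I&0&0\\0&0&0\end{pmatrix},\quad
Y=\begin{pmatrix}0&-iI&0\\iI&0&0\\0&0&0\end{pmatrix},\quad
B=\begin{pmatrix}0&\varepsilon^2S&i\varepsilon V^*\\\varepsilon^2S&0&-i\varepsilon U\\-i\varepsilon V&i\varepsilon U^*&0\end{pmatrix}.
\]
The compression of $B$ to each eigenspace of $Y$ is zero. Hence there is a skew-Hermitian $\Omega$, depending linearly on $\varepsilon^2B$, such that $[\Omega,Y]=2\varepsilon^2B$. In particular, $\Omega=O(\varepsilon^3)$. Each of the Hermitian matrices
\[
H=\big(\tfrac12\varepsilon^{-2}+\varepsilon^2\re\tau\big)X+\cH(E),\qquad
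K=e^{\Omega}\big(\tfrac12\varepsilon^{-2}Y+\cK(E)\big)e^{-\Omega}
\]
has at most three distinct eigenvalues. Since $K=\frac12\varepsilon^{-2}Y+\cK(E)+B+O(\varepsilon^3)$, we have
\[
H+iK=\begin{pmatrix}wI&\varepsilon^{-2}I+\varepsilon^2Q&-\varepsilon V^*\\\varepsilon^2Q&wI&\varepsilon U\\\varepsilon V&-\varepsilon U^*&(w+\delta)I\end{pmatrix}+O(\varepsilon^3).
\]
With $T=\diag(\varepsilon I,\varepsilon^{-1}I,I)$, it follows that
\[
M_\varepsilon(\chi):=T(H+iK)T^{-1}=M(\chi)+O(\varepsilon),
\]
uniformly on a small closed ball of monic polynomials centered at $\chi_0$.

For small $\varepsilon$, all these $M_\varepsilon(\chi)$ are nonderogatory, and the continuous map
\[
\chi\mapsto\chi_0+\chi-\det(zI-M_\varepsilon(\chi))
\]
sends the ball into itself. By Brouwer's theorem it has a fixed point. The corresponding $H+iK$ is nonderogatory with characteristic polynomial $\chi_0$. This proves the first assertion.

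\emph{Step 3: the second assertion.} Let $n\geq4$, and let $M=H+iK$ satisfy $\Lambda(H)\subseteq\{h_1,h_2\}$ and $\Lambda(K)\subseteq\{k_1,k_2,k_3\}$. We have
\begin{align*}
\tr M&=\tr H+i\tr K,\\
\tr M^2&=\tr H^2-\tr K^2+2i\tr HK,\\
\tr M^3&=\tr H^3-3\tr HK^2+i(3\tr H^2K-\tr K^3),\\
\im\tr M^4&=4\tr H^3K-4\tr HK^3.
\end{align*}
Reduce the powers of $H$ and $K$ by means of $\prod_j(H-h_jI)=0$ and $\prod_j(K-k_jI)=0$. The seven real numbers on the left then become polynomials with integer coefficients in the seven real numbers
\[
h_1,\ h_2,\ k_1,\ k_2,\ k_3,\ \tr HK,\ \tr HK^2.
\]
These polynomials depend only on the eigenvalue multiplicities, for which there are finitely many choices.

Prescribe algebraically independent values for the seven numbers on the left. By Lemma 2.4, $\|M\|$ is bounded in terms of these values and $n$. Since $n\geq4$, there are companion matrices with the prescribed values and with arbitrarily large $\re\tr M^4$. When this last number is large enough, such a matrix has no $(2,3)$-form.\done

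\sect{4.\ Applications}

Theorem 3.1 shows that no nontrivial analogue of (1.2) can rest only on upper bounds of six or more for $|\Lambda(\cH(A))|$ and $|\Lambda(\cS(A))|$. We state this for the quantities studied in [2], which include the derogatory index $\mathcal{I}(A)=n-|\Lambda(A)|-d(A)$.

\head{Corollary 4.1.} \emph{Let $\ell\geq1$ and $e,g\geq0$ be integers with $\ell+e+g=n$. There is an $A\in\C^{n\times n}$ such that}
\[
|\Lambda(A)|=\ell,\qquad d(A)=e,\qquad\mathcal{I}(A)=g,\qquad|\Lambda(\cH(A))|\leq6,\qquad|\Lambda(\cS(A))|\leq6.
\]

\head{Proof.} Apply Theorem 3.1 to $J_{e+1}(0)\oplus0_g\oplus\diag(1,\ldots,\ell-1)$.\done

\vskip 0.2cm

If only the eigenvalues are prescribed, three distinct eigenvalues in each part are enough for $n\geq10$.

\head{Corollary 4.2.} \emph{Every list of $n\geq10$ complex numbers is the list of eigenvalues of a matrix $H+iK$, where $H$ and $K$ are Hermitian with at most three distinct eigenvalues each.}

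\head{Proof.} Apply Theorem 3.6 to the companion matrix with these eigenvalues.\done

\vskip 0.2cm

Splitting iterations such as that of Bai, Golub, and Ng [14] alternate between shifted systems for the two parts of a matrix. For a positive definite $P$, the two parts of $A$ with respect to the inner product $y^*Px$ are
\[
\cH_P(A)=\tfrac12(A+P^{-1}A^*P),\qquad\cS_P(A)=\tfrac12(A-P^{-1}A^*P).
\]

\head{Corollary 4.3.} \emph{For every $A\in\C^{n\times n}$, there is a positive definite $P$ such that the minimal polynomials of $\cH_P(A)$ and $\cS_P(A)$ have degree at most six. In exact arithmetic, GMRES then solves every nonsingular system with matrix $\alpha I+\cH_P(A)$ or $\alpha I+\cS_P(A)$ in at most six steps.}

\head{Proof.} Let $M=TAT^{-1}$ be a $(6,6)$-form, and take $P=T^*T$. Then $\cH_P(A)=T^{-1}\cH(M)T$ and $\cS_P(A)=T^{-1}\cS(M)T$. Both are diagonalizable with at most six distinct eigenvalues.\done

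\head{Remark 4.4.} Corollary 4.3 is an existence statement and does not provide a practical solver. Our construction uses the similarity invariants of $A$ and gives no bound on $\|M\|$ or on the condition number of $P$. The Hermitian part that it produces is in general indefinite, and the similarity may be complex even if $A$ is real.

\head{Remark 4.5.} Theorems 3.1 and 3.5 show that the best universal bound for the larger of the two numbers in (1.3) is exactly six. For their sum, they show only that the best bound is eleven or twelve. In particular, we do not know whether every matrix has a $(5,6)$-form. Nor do we know whether the restriction $n\geq10$ in Theorem 3.6 can be removed altogether.

\sect{References}

{\small
\begin{itemize}
\setlength{\itemsep}{0pt}
\item[{[1]}] P. E. Farrell, The number of distinct eigenvalues of a matrix after perturbation, SIAM J. Matrix Anal. Appl., 37 (2016) 572--576.
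\item[{[2]}] X. Xu, An improved upper bound for the number of distinct eigenvalues of a matrix after perturbation, Linear Algebra Appl., 523 (2017) 109--117.
\item[{[3]}] Y. Wang, G. Wu, Refined bounds on the number of distinct eigenvalues of a matrix after perturbation, arXiv:1612.08369, 2016.
\item[{[4]}] P. R. Halmos, Two subspaces, Trans. Amer. Math. Soc., 144 (1969) 381--389.
\item[{[5]}] M. S. Liv\v{s}ic, On the spectral decomposition of linear non-self-adjoint operators, Mat. Sbornik, 34 (1954) 145--199.
\item[{[6]}] J. H. Drew, C. R. Johnson, D. D. Olesky, P. van den Driessche, Spectrally arbitrary patterns, Linear Algebra Appl., 308 (2000) 121--137.
\item[{[7]}] C. Garnett, B. L. Shader, The nilpotent-centralizer method for spectrally arbitrary patterns, Linear Algebra Appl., 438 (2013) 3836--3850.
\item[{[8]}] J. W. Helton, V. Vinnikov, Linear matrix inequality representation of sets, Comm. Pure Appl. Math., 60 (2007) 654--674.
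\item[{[9]}] A. S. Lewis, P. A. Parrilo, M. V. Ramana, The Lax conjecture is true, Proc. Amer. Math. Soc., 133 (2005) 2495--2499.
\item[{[10]}] C.-L. Terng, K. Uhlenbeck, B\"acklund transformations and loop group actions, Comm. Pure Appl. Math., 53 (2000) 1--75.
\item[{[11]}] R. Kippenhahn, \"Uber den Wertevorrat einer Matrix, Math. Nachr., 6 (1951) 193--228.
\item[{[12]}] D. H. Collingwood, W. M. McGovern, Nilpotent Orbits in Semisimple Lie Algebras, Van Nostrand Reinhold, New York, 1993.
\item[{[13]}] R. Hartshorne, Algebraic Geometry, Springer, New York, 1977.
\item[{[14]}] Z.-Z. Bai, G. H. Golub, M. K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, SIAM J. Matrix Anal. Appl., 24 (2003) 603--626.
\end{itemize}
}

\end{document}
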